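# A SHARP CONDITION-NUMBER THRESHOLD FOR MIRROR DESCENT WITH THE RELAXED $\ell_{\infty,1}$ PROJECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Group-Structured Mirror Descent (GSMD) replaces the projection onto a clipped $\ell_{\infty,1}$ ball by a relaxation that reads one coordinate per group. We ask on which convex problems the iteration still converges. For groups of size $m$ and boxes that are constant on each group, the answer changes at the condition number $\kappa_m=(\sqrt m+1)/(\sqrt m-1)$. Below $\kappa_m$ the fixed point is unique, and the Euclidean iteration converges to it even with arbitrarily small steps. Above $\kappa_m$, GSMD on a strongly convex objective can reproduce mirror descent along any smooth vector field. It can then fail to converge for every potential and every non-summable step-size schedule, and locating a fixed point to constant accuracy is PPAD-complete, already for quadratics. For every other smooth potential, including the smoothed entropy, we show that the convergence threshold is $1+\Theta(m^{-1/2})$.

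## 1 INTRODUCTION

Structured adversarial attacks confine a perturbation to a few groups of features. Given a partition $I_1,\dots,I_k$ of the coordinates, Anonymous (2027) enforce this through the constraint

$$\mathcal C=\Big\{x\in\mathbb R^d:\ \sum_{j=1}^k\max_{i\in I_j}|x_i|\le D,\quad -l_i\le x_i\le u_i\ \ \forall i\Big\}.$$

They derive the exact Bregman projection onto $\mathcal C$, but their attack, GSMD, uses a relaxation. It projects one representative per group onto a clipped $\ell_1$ ball and clips the other coordinates to the resulting radii. Their experiments show sparser solutions and somewhat slower convergence.

The relaxation is not a Bregman projection, so the theory of mirror descent does not apply to it. This leaves a basic question open: *when does GSMD converge, if the objective is smooth and strongly convex?*

Let $m\ge2$ bound the group sizes, and let $\kappa$ be the condition number of the objective. We show that the critical value is

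$$\kappa_m=\frac{\sqrt m+1}{\sqrt m-1}.$$

It equals $2+\sqrt3$ when the three color channels of a pixel form a group. It is about $1.08$ for a $15\times15$ grid on a $224\times224$ color image.

Our results are the following.

- For $\kappa<\kappa_m$, the fixed point is unique, and Euclidean GSMD converges at an explicit rate under every non-summable schedule of steps up to the classical size.
- For a general potential, GSMD converges when $\kappa\le1+c/\sqrt m$, with $c$ determined by the curvature ratio of the potential.
- For $\kappa>\kappa_m$, GSMD can simulate arbitrary smooth dynamics, and its fixed points are PPAD-complete.
- Every fixed point achieves a $1/m$ fraction of the optimal decrease, and this is tight. If the box varies inside a group, there may be no fixed point even for $\kappa=1$.

Section 2 discusses earlier work, Section 3 states the threshold theorems, and Section 4 compares the two projections. Section 5 lists limitations. Complete proofs are in the Appendix.

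## 2 RELATED WORK

Exact projections were developed by Quattoni et al. (2009) for the mixed-norm ball and by Croce & Hein (2021) for the clipped $\ell_1$ ball. In the Euclidean case without a box, the relaxation coincides with the *bi-level projection* of Perez & Barlaud (2024) and Barlaud et al. (2024), who study its cost and sparsity. We know of no convergence theorem for a gradient method built on either version.

Condition-number restrictions are known for other surrogate projections. Liu & Barber (2020) characterize when iterative thresholding competes with a smaller constraint set, and Proposition 4.1 is a guarantee of that kind. Ryu et al. (2019) analyze expansive denoisers by multiplying their Lipschitz constant by the contraction factor of the gradient step. This yields thresholds of the same algebraic form as $\kappa_m$, but it requires steps bounded away from zero, whereas GSMD uses decaying steps. Our main technical task is to remove that requirement at no loss in the threshold. Adding an integral term to a quadratic Lyapunov function is an idea from the Popov criterion (Khalil, 2002). The term used here is a Choquet integral.

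Our negative results follow Smale (1976) in placing an arbitrary flow on an invariant face. We then use the divergence of mirror descent in zero-sum games (Bailey & Piliouras, 2018) and the hardness of polymatrix games (Rubinstein, 2018). The new point is that the embedding fits inside a strongly convex problem as soon as $\kappa>\kappa_m$.

## 3 ALGORITHMIC FRAMEWORK

Except in Proposition 4.2, we assume the following.

**Assumption 1.** *Each group has at most $m$ elements, and $l_i=u_i=c_j\in(0,\infty]$ for $i\in I_j$. The potential is $\Phi(x)=\sum_i\phi(x_i)$, where $\phi$ is even and $C^2$, $\phi''>0$, and $\phi'(\mathbb R)=\mathbb R$.*

We write $\mathcal B$ for the Bregman divergence and $t_\pm=\max\{\pm t,0\}$. Put

$$r_j(x)=\max_{i\in I_j}|x_i|,\qquad S=\Big\{r\in\mathbb R^k:0\le r_j\le c_j,\ \sum_jr_j\le D\Big\},$$

so that $\mathcal C=\{x:r(x)\in S\}$. The relaxed projection is

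$$\tilde\Pi_\phi(z)_i=\operatorname{sgn}(z_i)\min\{|z_i|,r_j^+\}\quad(i\in I_j),\qquad r^+=\arg\min_{r\in S}\mathcal B(r,r(z)).\tag{1}$$

This is Algorithm 2 of Anonymous (2027), with ties between representatives resolved toward the largest $|z_i|$. By the KKT conditions,

$$\phi'(r_j^+)=\min\big\{(\phi'(r_j(z))-\lambda)_+,\ \phi'(c_j)\big\},\tag{2}$$

where $\lambda\ge0$ can be taken as the least value giving $\sum_jr_j^+\le D$. In particular, $r(\tilde\Pi_\phi(z))=r^+$. To minimize $f$, GSMD starts from $x_0\in\mathcal C$ and iterates

$$\nabla\Phi(z_t)=\nabla\Phi(x_t)-\eta_t\nabla f(x_t),\qquad x_{t+1}=\tilde\Pi_\phi(z_t).\tag{3}$$

For $\kappa\ge1$, let $\rho=(\kappa-1)/(\kappa+1)$, and let $\mathcal F_\kappa$ be the class of $(1-\rho)$-strongly convex, $(1+\rho)$-smooth functions on $\mathbb R^d$. A $\mu$-strongly convex, $L$-smooth function lies in $\mathcal F_{L/\mu}$ after rescaling, and $\eta=1$ then corresponds to the classical step $2/(L+\mu)$. For $f\in\mathcal F_\kappa$, the map $x\mapsto x-\nabla f(x)$ is $\rho$-Lipschitz. The condition $\kappa<\kappa_m$ is equivalent to $m\rho^2<1$.

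### 3.1 Fixed Points

For $x\in\mathcal C$, let $\mathcal N(x)$ be the cone of vectors $n$ satisfying

$$n_ix_i=|n_i|\,r_j(x)\ \ \text{for all }j\text{ and }i\in I_j,\qquad \langle r(n),r(x)-r'\rangle\ge0\ \ \text{for all }r'\in S.\tag{4}$$

**Lemma 3.1.** *For $x\in\mathcal C$, we have $x=\tilde\Pi_\phi(z)$ if and only if $\nabla\Phi(z)-\nabla\Phi(x)\in\mathcal N(x)$.*

The fixed points of (3) are therefore the solutions of $-\nabla f(x)\in\mathcal N(x)$. They depend on neither the potential nor the step size, and one exists by Brouwer's theorem.

The normal cone of $\mathcal C$ is also described by (4), but with the group sums $\sum_{i\in I_j}|n_i|$ in place of the group maxima $r_j(n)$. The same distinction separates the efficient provision of a public good (Samuelson, 1954) from its voluntary provision (Bergstrom et al., 1986). This suggests that GSMD computes the equilibrium of a game.

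### 3.2 Convergence Below the Threshold

**Theorem 3.2.** *Let $\kappa<\kappa_m$ and $f\in\mathcal F_\kappa$. Then GSMD has a unique fixed point $x^*$. For $\phi(t)=t^2/2$ and any steps $\eta_t\in(0,1]$,*

$$\|x_T-x^*\|_2^2\le4mD\big(D+\|\nabla f(x^*)\|_\infty\big)\prod_{t<T}\big(1-(1-m\rho^2)\eta_t\big).$$

PROOF SKETCH

Fix any fixed point $x^*$, and put $v=-\nabla f(x^*)$, $r^*=r(x^*)$ and $p^*=r(v)$. By (4), we may reflect coordinates so that

$$x^*\ge0,\qquad v\ge0,\qquad v_i>0\ \Rightarrow\ x_i^*=r_j^*\quad(i\in I_j).\tag{5}$$

One coordinate can drag its whole group away from $x^*$, so distance alone is not a Lyapunov function. We add a term recording, at each level $\tau$, how far the coordinates with $v_i\ge\tau$ lag behind $r_j^*$:

$$H_j(x)=\int_0^{p_j^*}\Big(r_j^*-\max_{i\in I_j:\,v_i\ge\tau}x_i\Big)d\tau,\qquad V(x)=\sum_{j=1}^k\big(r_j(x-x^*)^2+2H_j(x)\big).$$

The theorem follows by iterating the next lemma, which holds at every condition number.

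**Lemma 3.3.** *Let $x^+$ be the Euclidean GSMD step from $x\in\mathcal C$ with $\eta\in(0,1]$, and let $A=(x-\nabla f(x))-(x^*-\nabla f(x^*))$. Then*

$$\|x-x^*\|_2^2\le mV(x),\qquad V(x^+)\le(1-\eta)V(x)+\eta\|A\|_2^2.$$

The term $H_j$ also handles other potentials, at the cost of a constant. Let $\phi''_{\min}$ and $\phi''_{\max}$ be the extreme values of $\phi''(t)$ over $|t|\le\max_j\min\{c_j,D\}$, and put $\chi=\phi''_{\max}/\phi''_{\min}$.

**Theorem 3.4.** *Let $f\in\mathcal F_\kappa$ with $6\chi\sqrt m\,\rho<1$, which holds if $\kappa\le1+1/(3\chi\sqrt m)$. If $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^3<\infty$, then $x_t\to x^*$.*

Steps of order $t^{-1/2}$ are allowed. The potential used in the experiments of Anonymous (2027) has $\phi''(t)=1/(1+|t|)$, so $\chi\le2$ when all $c_j\le1$.

### 3.3 Universality and Hardness Above the Threshold

Now take $k\ge2$ groups of size exactly $m$, with $c_j=1$ and $0<D<k$. Let $S_==\{r\in S:\sum_jr_j=D\}$, and let $\iota(r)\in\mathbb R^{km}$ be the vector equal to $r_j$ throughout $I_j$.

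**Theorem 3.5.** *Fix $m\ge2$. Some quadratic in $\mathcal F_{\kappa_m}$ has a continuum of fixed points. For every $\kappa>\kappa_m$, the following hold.*

*(a) For every $C^2$ field $F:\mathbb R^k\to\mathbb R^k$, there are $\delta>0$ and $f\in\mathcal F_\kappa$, quadratic if $F$ is affine, with this property. For every potential, every $\eta>0$ and every $r\in S_=$, one GSMD step takes $\iota(r)$ to $\iota(r^+)$, where*

$$r^+=\arg\min_{r'\in S_=}\ \eta\delta\langle F(r),r'\rangle+\mathcal B(r',r).\tag{6}$$

*(b) For $k=3$ and $D=1$, there are a quadratic $f\in\mathcal F_\kappa$ and a starting point from which GSMD fails to converge, for every potential and all positive steps with $\sum_t\eta_t=\infty$.*

*(c) There is a constant $\varepsilon=\varepsilon(m,\kappa)>0$ for which the following problem is PPAD-complete. Given $k$, a rational $D$ and a rational quadratic $f\in\mathcal F_\kappa$, find $x\in[-1,1]^{km}$ with*

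$$\|x-\tilde\Pi(x-\nabla f(x))\|_\infty\le\varepsilon,$$

*where $\tilde\Pi$ is the Euclidean relaxed projection.*

PROOF SKETCH

At $\kappa_m$, there is a quadratic whose first partial derivative in each group is constant along the diagonal of that group. The relaxation reads only this derivative, so it sees no curvature on the face $\iota(S_=)$. An arbitrarily small perturbation that vanishes on the face then dictates the motion.

## 4 COMPARISON OF THE EXACT AND RELAXED PROJECTIONS

With the exact Euclidean projection and $\eta\in(0,1]$, each step contracts toward the minimizer by the factor $1-(1-\rho)\eta$, whatever $\kappa$ is. Thus the objectives in Theorem 3.5 are easy to minimize, and the hardness is created by the relaxation. Its fixed points nevertheless carry a guarantee.

**Proposition 4.1.** *Let $f$ be convex and differentiable, and let $x^*$ be a fixed point. Then $f(x^*)\le f(x')$ for all $x'\in\mathcal C$ with $\|x'\|_1\le D$. Consequently,*

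$$f(0)-f(x^*)\ge\tfrac1m\big(f(0)-\min_{\mathcal C}f\big).$$

*The factor $1/m$ cannot be improved, even for $\kappa=1$.*

For a general box, the original algorithm chooses the representative that has the largest magnitude after clipping to the box. This choice is discontinuous, and the restriction on the box in Assumption 1 cannot simply be dropped.

**Proposition 4.2.** *Let $I_1=\{1,2\}$, $I_2=\{3\}$, $l=u=(\frac12,1,1)$, $D=1$ and $f(x)=\frac12\|x-(5,1,3)\|_2^2$. For $0<\eta<\frac12$, Euclidean GSMD has no fixed point, however ties are resolved.*

## 5 CONCLUSION

The value $\kappa_m$ separates two regimes of the relaxed projection. Below it, there is a unique fixed point, which the Euclidean iteration finds at a linear rate. Above it, strongly convex minimization turns into general equilibrium computation.

The thresholds for uniqueness and hardness are exact and do not depend on the potential. The convergence threshold is exact for the Euclidean potential. For other potentials we determine its distance from $1$ only up to a factor $O(\chi)$, and closing this gap is open. All results concern worst-case convex objectives and do not predict attack success on neural networks.

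## A OMITTED PROOFS: CONVERGENCE

*Proof of Lemma 3.1.* Let $n=\nabla\Phi(z)-\nabla\Phi(x)$. Since $\phi'$ is odd and strictly increasing, the first condition in (4) says exactly that $x$ is $z$ clipped at the radii $r(x)$. When it holds, $r_j(n)=\phi'(r_j(z))-\phi'(r_j(x))$. The second condition is then the first-order condition for $r(x)$ to be the minimizer in (1). ∎

### A.1 Notation for One Step

Assume (5), and consider a step $x\to z\to x^+$. Let $n=(\nabla\Phi(z)-\nabla\Phi(x^+))/\eta\in\mathcal N(x^+)$. Fix a group and omit its index, writing $r=r_j(x)$, $r^+=r_j(x^+)$ and $p=r_j(n)$. By (4),

$$n_i>0\Rightarrow x_i^+=r^+,\qquad n_i<0\Rightarrow x_i^+=-r^+.$$

We use the following objects.

- The *leader* $\ell$ is a fixed index with $v_\ell=p^*$ and $x^*_\ell=r^*$. It exists by (5).
- The index $q$ maximizes $|z_i|$, and $\sigma\in\{\pm1\}$ is the sign of $z_q$. Thus $x_q^+=\sigma r^+$ and $n_q=\sigma p$.
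- We set $\omega=\max(\{0\}\cup\{v_i:x_i^+=r^+\})$. Thus $\sigma v_q\le\omega\le p^*$.
- For $0<\tau\le p^*$, we write $h_\tau(x)=r^*-\max_{v_i\ge\tau}x_i$. The index $i(\tau)$ attains this maximum at the old point $x$.

These definitions give

$$h_\tau(x^+)=r^*-r^+,\qquad h_\tau(x)\ge r^*-r\qquad(\tau\le\omega),\tag{7}$$

$$h_\tau(x^+)\le x^*_{i(\tau)}-x^+_{i(\tau)},\qquad h_\tau(x)=x^*_{i(\tau)}-x_{i(\tau)}\qquad(\text{all }\tau).\tag{8}$$

Finally, for either $s=\omega$ or $s=\min\{\omega,p\}$,

$$v_i>s\ \Rightarrow\ n_i\le s.\tag{9}$$

Indeed, $v_i>\omega$ forces $n_i\le0$, and $n_i\le p$ always holds.

### A.2 The Euclidean Potential

*Proof of Lemma 3.3.* Since $v\in\mathcal N(x^*)$, we have $\sum_jH_j(x)\ge\langle p^*,r^*-r(x)\rangle\ge0$. This proves the first inequality.

For the second, write $\mathcal Dg=(g(x^+)-(1-\eta)g(x))/\eta$. In the fixed group, let $E=r_j(x-x^*)$ and $E^+=r_j(x^+-x^*)$, and put

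$$\alpha_i=\mathcal D(x_i-x_i^*),\qquad\beta=\mathcal D(r-r^*),\qquad\gamma=(\mathcal DE)_+.$$

The update gives $A_i=\alpha_i+n_i-v_i$. We will show that

$$\mathcal D(E^2+2H)+2p\beta\le\sum_{i\in I_j}A_i^2.\tag{10}$$

Summing (10) over the groups proves the lemma, because (4) at $x^+$ with $r'=(1-\eta)r(x)+\eta r(x^*)$ gives $\sum_jp_j\beta_j\ge0$.

**Step 1: reduction.** Take $s=\omega$ if $\beta>0$, and $s=\min\{\omega,p\}$ otherwise. Apply (7) for $\tau\le s$ and (8) for $\tau>s$. An index $i$ can equal $i(\tau)$ only when $\tau\le v_i$, so

$$\mathcal DH\le-s\beta+\sum_i(v_i-s)_+(\alpha_i)_-.$$

Convexity of the square gives $\mathcal D(E^2)\le\gamma^2$. It therefore suffices to prove

$$\gamma^2+2(p-s)\beta\le\sum_iR_i,\qquad R_i:=A_i^2-2(v_i-s)_+(\alpha_i)_-.\tag{11}$$

Call $i$ *aligned* if $\alpha_i(n_i-v_i)\ge0$. By (9), $(v_i-s)_+\le(v_i-n_i)_+$. If $i$ is aligned, then $A_i^2\ge\alpha_i^2+2|\alpha_i||n_i-v_i|$, so $R_i\ge\alpha_i^2$. Otherwise the subtracted term vanishes and $R_i=A_i^2$. In particular, all $R_i$ are nonnegative.

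**Step 2: the largest error.** Suppose $\gamma>0$. Choose $i$ with $|x_i^+-x_i^*|=E^+$, taking $i=\ell$ if possible. Then $\alpha_i$ has the sign of $x_i^+-x_i^*$, and $|\alpha_i|\ge\gamma$. Note also that $E\ge|r-r^*|$. There are two ways in which $i$ can fail to be aligned.

*Case $\alpha_i>0$ and $n_i<v_i$.* Here $x_i^+>0$, so $n_i\ge0$ and $v_i>0$. By (5), $E^+=x_i^+-r^*\le r^+-r^*$. Hence $\gamma\le\beta$.

*Case $\alpha_i<0$ and $n_i>v_i$.* Here $x_i^+=r^+$, so

$$E^+=x_i^*-r^+\le r^*-r^+\le x_\ell^*-x_\ell^+\le E^+.$$

Thus $i=\ell$ and $\gamma\le-\beta$. Moreover $\omega=p^*<p$, so $s=p^*$ and $-A_\ell\ge\gamma-(p-s)$. It follows that

$$R_\ell=A_\ell^2\ge-2\gamma A_\ell-\gamma^2\ge\gamma^2-2(p-s)\gamma\ge\gamma^2+2(p-s)\beta,$$

which proves (11) in this case.

We may therefore assume that either $\gamma\le\beta_+$, or some aligned index $i$ has $|\alpha_i|\ge\gamma$. If $\beta\le0$, then $(p-s)\beta\le0$, and (11) follows in both situations.

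**Step 3: the case $\beta>0$.** Now $s=\omega$ and $\sigma\alpha_q\ge\beta$. If $\sigma=-1$, then $q$ is aligned and $|A_q|=|\alpha_q|+p+v_q$, so $R_q\ge\alpha_q^2+2p|\alpha_q|$. If $\sigma=1$ and $q$ is aligned, then $v_q\le\min\{p,s\}$ and $R_q\ge\alpha_q^2+2(p-v_q)\alpha_q$. Hence

$$R_q\ge\alpha_q^2+2(p-s)\beta\qquad\text{whenever }q\text{ is aligned}.\tag{12}$$

If $q$ is not aligned, then $\sigma=1$ and $A_q\ge\beta+p-s$, so

$$R_q=A_q^2\ge2\beta A_q-\beta^2\ge\beta^2+2(p-s)\beta.$$

Thus $R_q\ge\beta^2+2(p-s)\beta$ in all cases, which proves (11) if $\gamma\le\beta$. Otherwise take the aligned index $i$ from Step 2. If $i=q$, use (12). If $i\ne q$, add $R_i\ge\gamma^2$ to the bound on $R_q$. ∎

*Proof of Theorem 3.2.* We have $\|A\|_2^2\le\rho^2\|x-x^*\|_2^2\le m\rho^2V(x)$. Lemma 3.3 then gives $V(x_{t+1})\le(1-(1-m\rho^2)\eta_t)V(x_t)$. Since $\sum_jr_j(x_0-x^*)\le2D$ and $H_j(x_0)\le p_j^*r_j(x_0-x^*)$, we have $V(x_0)\le4D^2+4D\|v\|_\infty$. This proves the rate. Starting at any other fixed point with $\eta_t=1$ proves uniqueness. ∎

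### A.3 General Potentials

*Proof of Theorem 3.4.* Write $\dot g=(g(x^+)-g(x))/\eta$, $\theta_i=\phi'(x_i)$ and $\vartheta=\phi'(r)$. Let $G=\max_{\mathcal C}\|\nabla f\|_\infty$. The choice $\lambda=\eta G$ in (2) gives radii at most $r(x)$, so the least admissible $\lambda$ is at most $\eta G$. Hence $|\dot\vartheta|\le2G$ and $|\dot\theta_i|\le2G$. Therefore $\|x^+-x\|_2\le K\eta$ for a constant $K$.

Put $y=x^+-x^*$. In this proof, let

$$A=\dot\theta+y+n-v=y-\nabla f(x)+\nabla f(x^*),\qquad\text{so that}\qquad\|A\|_2\le\rho\|y\|_2+2K\eta.\tag{13}$$

In a fixed group, set $a=r_j(A)$, $e=r^+-r^*$ and $\bar a=a+|e|$. Since $\sigma\dot\theta_q\ge\dot\vartheta$ and $\sigma y_q\ge e$, coordinate $q$ of (13) gives

$$\dot\vartheta+e+p-\omega\le a.\tag{14}$$

As a function of $\phi'(t)$, the divergence $\mathcal B(t^*,t)$ is convex with derivative $t-t^*$. Its truncations to $t\ge t^*$ and to $t\le t^*$ are also convex. We bound increments of these functions using their derivatives at the new point.

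**Step 1: the radii.** Let $U=\mathcal B(r^*,\max\{r,r^*\})+\mathcal B(r^*,\min\{x_\ell,r^*\})$ and $\zeta=(y_\ell)_-\ge e_-$. We have

$$\zeta(n_\ell-p^*)\le e_-(p-p^*).$$

Indeed, $\zeta=e_-$ if $n_\ell>0$, and otherwise the left side is at most $-e_-p^*$. Combining this with $\dot U\le e_+\dot\vartheta-\zeta\dot\theta_\ell$, (13) and (14) gives

$$\dot U+(p-p^*)e\le e_+(a-e_+)+\zeta(a-\zeta)\le a^2-\tfrac12e^2.\tag{15}$$

**Step 2: the multipliers.** Let $\pi=(p-p^*-\bar a)_+$. Take $s=\omega$ if $\dot r>0$, and $s=\min\{\omega,p\}$ otherwise. For $\tau>s$ we have $y_{i(\tau)}\le e$, so (9) and (13) give $-\dot\theta_{i(\tau)}\le\bar a-(\tau-s)$. Integrating (7) and (8) yields

$$\dot H+p\dot r\le(p-s)\dot r+\frac{\bar a^2}{2\phi''_{\min}}.$$

If $\dot r>0$, then (14) gives $0<\dot\vartheta\le\bar a-(p-s)$. Hence $\pi=0$ and $(p-s)\dot r\le\bar a^2/(4\phi''_{\min})$. If $\dot r\le0$, then $p-s\ge\pi$, and (14) gives $-\dot\vartheta\ge\pi$. In both cases,

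$$\dot H+p\dot r\le\frac{\bar a^2}{\phi''_{\min}}-\frac{\pi^2}{\phi''_{\max}}.\tag{16}$$

**Step 3: the coordinates.** Let $\hat x_i=\min\{x_i,x_i^*\}$ if $v_i>0$, and $\hat x_i=x_i$ otherwise. Put $\Psi(x)=\max_{i\in I_j}\mathcal B(x_i^*,\hat x_i)$. Choose a maximizer $i$ at $x^+$, taking $i=\ell$ if possible, and let $\xi=\hat x_i^+-x_i^*$. We claim that

$$\xi(v_i-n_i)\le|\xi|(\bar a+\pi).$$

If $\xi>0$, then $v_i=0\le n_i$. If $\xi=0$, or if $\xi<0$ and $n_i\le0$, the left side is again nonpositive. In the remaining case, $x_\ell^+\le r^+=x_i^+<x_i^*\le x_\ell^*$. Then $\ell$ is a maximizer, so $i=\ell$ and $n_i-v_i\le p-p^*\le\bar a+\pi$. This proves the claim, and with (13) it gives

$$\dot\Psi\le\xi\dot\theta_i\le\tfrac12(a+\bar a+\pi)^2-\tfrac12\xi^2.\tag{17}$$

Every truncated error in the group is at most $\sqrt\chi\,|\xi|$ in magnitude. Every error removed by truncation is at most $e$. Thus $(E^+)^2\le e^2+\chi\xi^2$, where $E^+=r_j(y)$.

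**Step 4: summation.** By (4), $\sum_j(p_j-p_j^*)e_j\ge0$ and $\sum_jp_j\dot r_j\ge0$. The functions $U$, $H$ and $\Psi$ are bounded on $\mathcal C$. Write $\|g\|_T^2=\sum_{t<T}\eta_t\sum_jg_{j,t}^2$. Up to additive constants independent of $T$, summing (15)–(17) gives

$$\|e\|_T\le\sqrt2\,\|a\|_T,\qquad\|\pi\|_T\le\sqrt\chi\,\|\bar a\|_T,\qquad\|\xi\|_T\le(3+2\sqrt2)\sqrt\chi\,\|a\|_T.$$

Since $2+(3+2\sqrt2)^2<36$, we obtain from (13) and $\sum_t\eta_t^3<\infty$ that

$$\|E^+\|_T\le6\chi\|a\|_T+O(1)\le6\chi\sqrt m\,\rho\,\|E^+\|_T+O(1).$$

Hence $\sum_t\eta_t\|x_{t+1}-x^*\|_2^2<\infty$. As $\sum_t\eta_t=\infty$, the distance to $x^*$ has lower limit zero. Each passage of this distance from at most $\varepsilon$ to at least $2\varepsilon$ contributes at least $\varepsilon^3/K$ to the sum. There are finitely many such passages for every $\varepsilon>0$, so $x_t\to x^*$. ∎

## B OMITTED PROOFS: UNIVERSALITY AND HARDNESS

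*Proof of Theorem 3.5.* Write $x_j=(x_{j1},\dots,x_{jm})$ for the $j$th block. In $\mathbb R^m$, put $w=\mathbf 1-\mathbf e_1$ and

$$M=\frac1m\Big(\mathbf e_1\mathbf e_1^\top+\mathbf e_1w^\top+w\mathbf e_1^\top-\frac{ww^\top}{m-1}\Big).$$

This symmetric matrix satisfies $M\mathbf 1=\mathbf e_1$ and $M\mathbf e_1=\mathbf 1/m$, and it vanishes on the orthogonal complement of these two vectors. Hence $\|M\|_2=m^{-1/2}$ and $\|Mx_j\|_\infty\le\|x_j\|_\infty$. With $b=(8,4,\dots,4)$, define

$$f(x)=\sum_j\Big(\tfrac12x_j^\top(I-M)x_j-\langle b,x_j\rangle\Big)+\delta P(x),\qquad P(x)=\sum_j(x_{j1}-x_{j2})F_j(x_{11},\dots,x_{k1}).$$

If $F$ is not affine, multiply $P$ by a smooth compactly supported function equal to $1$ near $[-1,1]^{km}$. Choose $\delta\in(0,1]$ so that $\delta\|\nabla^2P\|_2\le\rho-m^{-1/2}$ everywhere and $\delta\|\nabla P\|_\infty\le1$ on the cube. Then $f\in\mathcal F_\kappa$.

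**Part (a).** At $\iota(r)$, the $j$th block of $-\nabla f$ is

$$b-r_jw-\delta F_j(r)(\mathbf e_1-\mathbf e_2).$$

Its first entry is $8-\delta F_j(r)\in[7,9]$, and its other entries lie in $[2,5]$. Thus

$$\phi'(r_j(z))=\phi'(r_j)+\eta(8-\delta F_j(r)).$$

In (2), the value $\lambda=7\eta$ gives radii at least $r$, and $\lambda=9\eta$ gives radii at most $r$. Some $\lambda\in[7\eta,9\eta]$ therefore gives radii summing to $D$. These radii satisfy the KKT conditions of both (1) and (6). Moreover,

$$\phi'(r_j^+)\le\phi'(r_j)+2\eta\le\phi'(z_{ji})\qquad\text{for all }i.$$

Every coordinate of the group is therefore clipped to $r_j^+$, which proves (a).

For $F=0$, the construction works at $\kappa=\kappa_m$ and fixes all of $\iota(S_=)$. This proves the first assertion of the theorem.

**Part (b).** Take $F(r)=(r_2-r_3,\ r_3-r_1,\ r_1-r_2)$, which is orthogonal to both $r$ and $\mathbf 1$. Let $o=\mathbf 1/3$, and start at $\iota(r^0)$ with $r^0\in S_=\setminus\{o\}$. By (a), the iterates are $\iota(r^t)$, where $r^t$ follows (6).

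Suppose that $r^t\to r^\infty$. The optimality condition of (6) gives

$$\eta_t\delta\langle F(r^t),r^{t+1}-r'\rangle\le\mathcal B(r',r^t)-\mathcal B(r',r^{t+1})\qquad(r'\in S_=).$$

Summing and using $\sum_t\eta_t=\infty$ yields $\langle F(r^\infty),r^\infty-r'\rangle\le0$. Taking the vertices for $r'$ shows that $F(r^\infty)\ge0$. Its entries sum to zero, so $r^\infty=o$.

On the other hand, whenever $r^{t+1}$ has positive entries, $\nabla\Phi(r^t)-\nabla\Phi(r^{t+1})$ is a linear combination of $F(r^t)$ and $\mathbf 1$. It is then orthogonal to $o-r^t$, and the three-point identity gives

$$\mathcal B(o,r^{t+1})=\mathcal B(o,r^t)+\mathcal B(r^t,r^{t+1})\ge\mathcal B(o,r^t).$$

On the relative boundary of $S_=$, the function $\mathcal B(o,\cdot)$ has a positive minimum. Hence $\mathcal B(o,r^t)$ stays bounded away from zero, a contradiction.

**Part (c).** The map $x\mapsto\tilde\Pi(x-\nabla f(x))$ sends the cube to itself, is computable in polynomial time, and has a polynomially bounded Lipschitz constant. Finding an approximate fixed point of such a map is in PPAD (Etessami & Yannakakis, 2010).

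For hardness we use Theorem 1 of Rubinstein (2018). It provides a constant $\varepsilon_0>0$ for which finding an $\varepsilon_0$-approximate Nash equilibrium is PPAD-complete in bipartite polymatrix games of degree three with two actions per player. Payoffs are normalized to $[0,1]$.

Given such a game with $N$ players, let $r_j$ be the probability that player $j$ plays action $1$. Let $F_j(r)$ be that player's payoff from action $0$ minus the payoff from action $1$. The approximate equilibrium condition is

$$F_j(r)(r_j-s)\le\varepsilon_0\qquad\text{for all }j\le N\text{ and }s\in[0,1].$$

Add $2N$ auxiliary groups with $F_j=0$, and set $k=3N$ and $D=3N/2$.

The field $F$ is affine with bounded coefficients, and its matrix has at most three nonzero entries in each row and column. We can therefore take $\delta$ rational and depending only on $m$ and $\kappa$. The map $z(x)=x-\nabla f(x)$ is $K$-Lipschitz in $\ell_\infty$ for an absolute constant $K$.

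For every $x$ in the cube, $z_{j1}(x)\in[6,10]$ and $z_{ji}(x)\in[2,6]$ for $i>1$. Hence $\tilde\Pi(z(x))=\iota(r)$ for some $r\in S_=$, where $r_j$ is $z_{j1}(x)-\lambda$ clipped to $[0,1]$.

Now suppose that $\|x-\iota(r)\|_\infty\le\varepsilon$. Since $z_{j1}(\iota(r))=r_j+8-\delta F_j(r)$, the clipping relation gives

$$\big(\delta F_j(r)+\lambda-8+\xi_j\big)(r_j-s)\le0\qquad\text{for all }s\in[0,1],$$

with $|\xi_j|\le K\varepsilon$. If $\lambda-8>K\varepsilon$, all auxiliary radii are $0$, so $\sum_jr_j\le N<D$. If $\lambda-8<-K\varepsilon$, they are all $1$, so $\sum_jr_j\ge2N>D$. Both contradict $r\in S_=$.

Thus $|\lambda-8|\le K\varepsilon$, and $F_j(r)(r_j-s)\le2K\varepsilon/\delta$. Taking $\varepsilon\le\delta\varepsilon_0/(2K)$ completes the reduction. ∎

## C OMITTED PROOFS: COMPARISON

*Proof of Proposition 4.1.* Let $v=-\nabla f(x^*)$, $p=r(v)$ and $r=r(x^*)$. By (4) and linear programming duality, there is $\lambda\ge0$ with $\lambda\sum_jr_j=\lambda D$, such that $p_j\le\lambda$ if $r_j<c_j$, and $p_j\ge\lambda$ if $r_j>0$. For $x'\in\mathcal C$,

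$$\sum_{i\in I_j}v_i(x_i^*-x_i')\ge\sum_{i\in I_j}|v_i|(r_j-|x_i'|)\ge\lambda\Big(r_j-\sum_{i\in I_j}|x_i'|\Big).$$

When $r_j<c_j$, the last inequality follows from $|v_i|\le\lambda$ and $p_jr_j=\lambda r_j$. When $r_j=c_j$, all terms of the middle sum are nonnegative, and one of them has $|v_i|\ge\lambda$.

Summing over $j$ gives $f(x')-f(x^*)\ge\lambda(D-\|x'\|_1)$, which is the first claim. For the second, take $x'$ to be a minimizer over $\mathcal C$ divided by $m$, and use convexity.

For tightness, take two groups of size $m$, no box, $D=1$ and $f(x)=\frac12\|x-(t\mathbf 1,(t+1)\mathbf e_1)\|_2^2$ with $t\ge1$. The fixed point is $(0,\mathbf e_1)$, which lowers $f$ from $f(0)$ by $t+\frac12$. The feasible point $(\mathbf 1,0)$ lowers it by $m(t-\frac12)$. Let $t\to\infty$. ∎

*Proof of Proposition 4.2.* Suppose that $x$ is fixed, and let $z=(1-\eta)x+\eta(5,1,3)$. The two representatives are then fixed by an exact projected gradient step. They therefore minimize their part of $f$ over the corresponding clipped $\ell_1$ ball.

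If coordinate $2$ represents $I_1$, then $(x_2,x_3)=(0,1)$, and hence $x_1=0$. But $\min\{z_1,\frac12\}=\min\{5\eta,\frac12\}>\eta=z_2$, so the representative must be coordinate $1$.

If coordinate $1$ represents $I_1$, then $(x_1,x_3)=(\frac12,\frac12)$, and $x_2$ is $z_2$ clipped to $[-\frac12,\frac12]$. Since $z_2>x_2$, this forces $x_2=\frac12<z_2$. The representative must then be coordinate $2$. Both cases are contradictory. ∎
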